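# An Exact Risk Formula for Multi-Pass SGD for Least Squares under General Data Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is usually run for several epochs over shuffled data, but its instance-dependent risk theory largely assumes a single pass or sampling with replacement. We give one formula for the last-iterate excess risk in least squares under general schedules of examples, batches and stepsizes. Each eigenvalue of the covariance defines a random walk on a star whose leaves are the training examples. The bias is given by the probability of ending at the center, and the variance by the probability that two copies of the walk end at the same leaf. The formula allows any spectrum and any fixed true parameter, and has a dimension-free error bound. For constant stepsizes it is asymptotically exact when the variance is below the noise level by a polylogarithmic factor and the training set is not yet memorized. In this range, random reshuffling can beat sampling with replacement by a polynomial factor after one epoch, but only by a constant factor after two or more. We also identify an order that is optimal up to a constant factor on each instance, within a broad class of schedules. On some instances it is better, by a factor of almost the sample size, than each of gradient descent, one-pass SGD, SGD with replacement and random reshuffling.

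## 1 Introduction

A run of *stochastic gradient descent* (SGD) on a finite training set requires a choice of data order. For least squares, the statistical effect of this choice is best understood in two cases. If each example is used once, the update is independent of the current iterate, and tight instance-dependent bounds are available (Zou et al., 2021). If examples are drawn with replacement, the update is conditionally unbiased. Zou et al. (2022) used this to write the risk as that of *gradient descent* (GD) plus a nonnegative fluctuation, and they bounded both terms from above.

The orders used in practice have neither property. Zou et al. (2022) therefore posed two problems: to prove instance-dependent lower bounds, and to analyze multi-pass SGD *without replacement* sharply enough to decide whether it generalizes better. Wu et al. (2025) later showed that one pass of SGD can be polynomially better than optimally stopped GD. Thus the order matters, and shuffled SGD cannot be described as GD plus noise.

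We treat the order as an input and compute the risk as a function of it. Our contributions are the following.

- We prove a risk formula for all data-independent schedules that satisfy a balance condition and a smallness condition (Theorem 4.1). For constant stepsizes it determines the risk up to a factor $1+o(1)$ (Corollary 4.2). It needs no prior on the true parameter, source condition or spectral decay.
- We obtain matching upper and lower bounds for random reshuffling and for sampling with replacement (Theorem 4.3). The two can differ polynomially after one epoch, and agree up to constants from the second epoch on. For light-tailed spectra we find the exact constants, including those of single shuffling (Theorem 4.4). These results answer both questions of Zou et al. (2022) in the range covered by the formula.
- We optimize over schedules. Completing all passes over one shard of the data before starting the next is optimal up to a constant factor within a broad class (Theorem 4.5). This order can have risk $O(1/n)$ where GD, one-pass SGD, sampling with replacement and random reshuffling all have risk $\Omega(n^{-2\varepsilon})$ (Proposition 4.6).

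**Notations.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $C,c>0$ depend only on the sub-Gaussian constant in Assumption 3.1, and on the signal-to-noise bound when one is assumed. In hypotheses, $c$ is sufficiently small. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a random vector, $\|v\|_{L^2}^2=\mathbb E\|v\|^2$.

## 2 Related Work

**Sampling with Replacement.** Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) proved minimax rates under source and capacity conditions. Zou et al. (2022) gave spectrum-dependent upper bounds under an isotropic prior. Lin et al. (2025) and Chen et al. (2026) derived scaling laws for power-law spectra, with batches drawn independently across steps.

**Sampling without Replacement.** Most results concern the training loss; see Liu (2026) and the references there. Lok et al. (2024) studied the error dynamics of reshuffled mini-batch GD. The closest rigorous result is that of Yan et al. (2025). They computed the risk of random reshuffling for strongly convex problems with $O(n^{0.1})$ epochs, and for noiseless one-hot data.

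**Batch Methods.** The small eigenvalues of the covariance act as an implicit ridge penalty (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Wu et al. (2025) used this effect to separate GD from one-pass SGD. Kim et al. (2026) proved matching instance-wise bounds for GD. Cheng and Montanari (2024) and Cheng (2026) gave dimension-free risk approximations for ridge regression and spectral filters. Those estimators are built from functions of the empirical covariance, whereas shuffled SGD is not.

**Mean-Field Descriptions.** High-dimensional descriptions of gradient methods with data reuse appear in Celentano et al. (2021), Paquette et al. (2022), Han (2024) and Fan and Wang (2026). Yang et al. (2026) developed a dynamical mean-field theory for multi-epoch training. Our walk can be viewed as an explicit approximation to the response functions of such theories. The proof combines Wigner's path counting with the cancellation of immediate self-interactions, an idea used in other settings by Erdős et al. (2008) and Bayati et al. (2015).

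## 3 Problem Setup

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^d\times\mathbb R$, where $d$ is arbitrary. We work in the eigenbasis of $H=\mathbb E[xx^\top]$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$.

**Assumption 3.1.** The variables $z_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$ are independent, centered and sub-Gaussian with a common constant. The response is $y=x^\top w^*+\epsilon$, where $\epsilon$ is independent of $x$ and has mean zero and variance $\sigma^2>0$.

Write $z_{ij}$ and $\epsilon_i$ for these variables in example $i$. Set
$$\theta_j=\sqrt{\lambda_j}\,w_j^*,\qquad \Theta^2=\sigma^2+\|w^*\|_H^2 .$$
*Bounded SNR* means $\|w^*\|_H^2\lesssim\sigma^2$.

Let $R^2=2\operatorname{tr}(H)+C\lambda_1\log n$. By Bernstein's inequality, we can choose $C$ so that the event $\Omega=\{\max_i\|x_i\|\le R\}$ has probability at least $1-n^{-4}$.

**Multi-Pass SGD.** A *schedule* is an array of numbers $\eta_{t,i}\ge0$, for $0\le t<T$ and $i\in[n]$, chosen independently of the data. It generates
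$$w_0=0,\qquad w_{t+1}=w_t-\sum_{i=1}^n\eta_{t,i}\,x_i(x_i^\top w_t-y_i).$$
We study
$$\mathrm{Risk}=\mathbb E\big[\|w_T-w^*\|_H^2\,\mathbf 1_\Omega\big].$$
The indicator excludes rare samples on which the iteration may be unstable.

A *single-example* schedule with stepsize $\eta$ has $\eta_{t,i}=\eta\mathbf 1\{i=i_t\}$. With $T=nK$, the usual choices are:

- independent uniform indices $i_t$ (*with replacement*, WR);
- an independent uniform permutation in each of the $K$ epochs (*random reshuffling*, RR);
- the same permutation in every epoch (*single shuffling*, SS).

GD is the schedule $\eta_{t,i}=\eta/n$. For random orders, the risk is also averaged over the order.

**Notations and Assumptions.** For a deterministic schedule, put $\eta_t=\sum_i\eta_{t,i}$ and $S=\sum_t\eta_t$, and define
$$\varphi_j=\min\{1,S\lambda_j\},\qquad D=\sum_j\varphi_j^2,\qquad \tau=\sum_{j:\,S\lambda_j<1}\lambda_j,\qquad M=\tau\max_i\sum_t\eta_{t,i}.$$
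Here $D$ is the usual effective dimension, and $\tau$ is the trace of $H$ over the directions not yet learned. The quantity $M\ge\tau S/n$ measures how far those directions have been used to memorize individual examples.

For $\ell\ge1$ and $\gamma\ge0$, call the schedule *$(\ell,\gamma)$-balanced* if, for every example $i$ and every interval $I$ of steps,
$$\sum_{t\in I}\eta_{t,i}\le\ell\Big(\gamma+\frac1n\sum_{t\in I}\eta_t\Big).$$
GD is $(1,0)$-balanced. Every sequence of permutations is $(2,\eta)$-balanced. WR is $(C\log T,\eta)$-balanced with high probability. Set
$$\alpha_j=\gamma\lambda_j+\frac{\varphi_j}{n},\qquad \nu=\sum_j\alpha_j\varphi_j=\frac Dn+\gamma\sum_j\lambda_j\varphi_j,\qquad \kappa=\ell(1+\ell M).$$

**Assumption 3.2.**

- **A.** $\eta_tR^2\le1$ for all $t$, and $S\lambda_1\ge1$.
- **B.** The schedule is $(\ell,\gamma)$-balanced, with $\ell\gamma\tau\le1$.
- **C.** $\kappa^2\nu\log^4(nSR^2)\le c$.

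The condition $S\lambda_1\ge1$ says that at least one direction is being learned. It implies $\nu\ge1/n$.

We call a schedule *steady* if $\gamma=0$, or if it is a single-example schedule with constant stepsize $\eta=\gamma$.

## 4 Main Results

For each $j$, let $Q_{j,t}$ be the transition matrix on $\{0,1,\dots,n\}$ with
$$Q_{j,t}(0,i)=\lambda_j\eta_{t,i},\qquad Q_{j,t}(i,0)=\tau\eta_{t,i}\qquad(i\in[n]),$$
and all remaining mass on the diagonal. We call $0$ the *hub* and the other states *leaves*. *Walk $j$* starts at the hub and performs the steps $t=T-1,\dots,0$, in this order. Let $p_j$ be the law of its final position, and define
$$\mathrm{Bias}=\sum_j\theta_j^2\,p_j(0)^2,\qquad V=\sum_j\sum_{i=1}^np_j(i)^2 .$$

A third term accounts for the variance caused by the signal. With $U_{l,s}=Q_{l,s-1}\cdots Q_{l,0}$, set
$$c_{jl}(i)=\sum_s\mathbb P(\text{walk }j\text{ jumps from }0\text{ to }i\text{ at step }s)\,\big[U_{l,s}(0,0)-U_{l,s}(i,0)\big],$$
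$$W=\sum_{j,l}\sum_{i=1}^n\operatorname{Var}(z_jz_l)\,\theta_l^2\,c_{jl}(i)^2 .$$

**Theorem 4.1 (Risk formula).** *Suppose that Assumptions 3.1 and 3.2 hold, and let $F=\mathrm{Bias}+\sigma^2V+W$. Then*
$$\big|\sqrt{\mathrm{Risk}}-\sqrt F\big|\le C\kappa^2\nu\,\Theta,\qquad 0\le W\le C\,16^M\|w^*\|_H^2\,V .$$
*The same statement holds with $\tau$ replaced by $0$ in the walks, provided $\nu$ is replaced by $\nu+M$ in the bound and in Assumption 3.2C.*

The walk has a direct interpretation. In the unlearned directions, the examples are nearly orthogonal and have squared norm about $\tau$. Each example therefore has a private memory that absorbs part of its residual whenever it is used. This reduces the gradient at later uses of the same example, and a return to the hub records that reduction.

Two consequences are immediate. If every example is used once, there are no returns. For every schedule, $p_j(0)\ge\prod_t(1-\eta_t\lambda_j)$, so reused data never give a smaller bias term than fresh data.

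**Corollary 4.2 (Exactness).** *Suppose in addition that the schedule is steady, $M\le3$, and the SNR is bounded. Then $V\gtrsim\nu$, $F\asymp\mathrm{Bias}+\sigma^2V$, and*
$$\big|\sqrt{\mathrm{Risk}/F}-1\big|\lesssim\kappa^2\sqrt\nu .$$

In particular, for every sequence of permutations in this range, the relative error of the formula is $O(\sqrt\nu)$.

We next evaluate the formula. In the following two theorems, $T=nK$, $S=\eta T$, and $\nu$ is computed with $\gamma=\eta$.

**Theorem 4.3 (Any spectrum).** *Suppose that Assumption 3.1 holds with bounded SNR, and that*
$$\eta R^2\le1,\qquad S\lambda_1\ge1,\qquad \eta\tau K\le1,\qquad \nu\log^8T\le c.$$
*For WR, assume also $\eta\tau\log T\le c$. Let*
$$\mathcal B_{\rm opt}=\|(I-\eta H)^Tw^*\|_H^2,\qquad \mathcal B_{\rm mem}=\|\tau(\tau I+nH)^{-1}w^*\|_H^2 .$$
*Then*
$$\begin{aligned}
\mathrm{Risk}_{\rm RR}&\asymp\mathcal B_{\rm opt}+\mathbf 1\{K\ge2\}\,\mathcal B_{\rm mem}+\sigma^2\nu,\\
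\mathrm{Risk}_{\rm WR}&\asymp\mathcal B_{\rm opt}+\mathcal B_{\rm mem}+\sigma^2\nu,\\
\mathrm{Risk}_{\rm GD}&\asymp\mathcal B_{\rm opt}+\mathcal B_{\rm mem}+\sigma^2D/n .
\end{aligned}$$

**A Risk Comparison.** Up to constants, RR is never worse than WR, and it can be better only when $K=1$. The whole of $\mathcal B_{\rm mem}$ appears in the second epoch.

This change can be large. Following Wu et al. (2025), take $\lambda_1=n^{-0.9}$, a further $n^2$ eigenvalues equal to $n^{-2}$, $w^*=n^{0.45}e_1$ and $\sigma=1$. With $\eta=n^{-0.1}\log n$, the risk of RR has order $(\log n)/n$ after one epoch and order $n^{-0.2}$ after two.

For polynomially decaying spectra, $\lambda_j\asymp j^{-1-r}$, we have $\tau S=O(D)$. In this case the memory is negligible and the constants have closed forms.

**Theorem 4.4 (Exact constants).** *Consider a sequence of problems satisfying Assumption 3.1 with bounded SNR. Suppose that $\eta R^2\le1$, $S\lambda_1\ge1$, $\tau S=O(D)$ and $\nu\log^8T\to0$. Then*
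$$\mathrm{Risk}=(1+o(1))\Big[\mathcal B_{\rm opt}+\frac{\sigma^2}{n}\sum_j\big(1-e^{-S\lambda_j}\big)^2\,\psi\Big(\frac{n\eta\lambda_j}{2}\Big)\Big],$$
*where $\psi$ is given by the following table.*

| Schedule | $\psi(u)$ |
|---|---|
| GD | $1$ |
| RR | $1+(u-\tanh u)\coth(Ku)$ |
| SS | $1+(u-\tanh u)\coth u$ |
| WR | $1+u\coth(Ku)$ |

*Moreover, $\psi_{\rm GD}\le\psi_{\rm RR}\le\psi_{\rm SS}\le\psi_{\rm WR}\le2\psi_{\rm RR}$.*

**Comparison with Existing Results.** The bounds of Zou et al. (2022) hold for all $T$, but they are one-sided and concern WR and GD. Theorem 4.3 is two-sided, treats a fixed $w^*$, and covers RR. Its GD line is included for comparison; matching bounds for GD are due to Kim et al. (2026).

For strongly convex problems, the RR line of Theorem 4.4 agrees with the variance expression of Yan et al. (2025). Here strong convexity is not needed, and no bound of the form $K\le n^{0.1}$ is imposed. For a polynomial spectrum, the number of epochs may grow until $D$ reaches $n/\mathrm{polylog}(T)$.

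**An Optimal Order.** One pass avoids $\mathcal B_{\rm mem}$ but has $S\le n/R^2$. Multiple epochs allow a larger $S$ but incur $\mathcal B_{\rm mem}$. The following schedule has neither limitation.

Let $m=\lceil\log_2n\rceil$. Split the data into a shard $I_0$ of size $\lceil n/2\rceil$ and shards $I_1,\dots,I_m$ whose sizes differ by at most one. The *sharded schedule* with budget $S$ visits $I_m,\dots,I_1,I_0$ in turn. On $I_a$ it runs GD on that shard's average loss, with any stepsizes that are at most $1/R^2$ and sum to $S|I_a|/n$.

Repeated work on successive batches is familiar from minibatch-prox (Wang et al., 2017) and data echoing (Choi et al., 2019). What we add is its instance-wise optimality.

**Theorem 4.5 (Optimal order).** *Suppose that Assumption 3.1 holds.*

*(a) If $S\lambda_1\ge1$, $\tau S\le n$ and $(D/n)\log^8(nSR^2)\le c$, then*
$$\mathrm{Risk}_{\rm shard}(S)\lesssim\|2^{-SH/8}w^*\|_H^2+\Theta^2D/n .$$

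*(b) Suppose that the SNR is bounded. Take any schedule that satisfies Assumption 3.2 with $M\le1/16$ and $\nu\log^8(nSR^2)\le c$. Then its risk satisfies*
$$\mathrm{Risk}_{\rm shard}(16S)\lesssim\mathrm{Risk}+\sigma^2\kappa^4\nu^2 .$$
*The last term can be dropped if the schedule is steady and $\kappa^4\nu\le c$.*

*Both bounds also hold, for all sufficiently large $K$, for the single-example schedule that makes $K$ consecutive passes over each shard with the same total budget.*

This single-example schedule uses every example $K$ times with a constant stepsize. It differs from $K$-epoch SGD only in the order of the updates.

**Proposition 4.6 (Separation).** *Fix $\varepsilon\in(0,1/2)$. For all large $n$ there is a Gaussian problem with $\|w^*\|_H=\sigma=1$ on which a sharded schedule has risk $O(1/n)$, while each of the following has risk $\Omega(n^{-2\varepsilon})$:*

- *GD or WR, with any $\eta\le1/R^2$ and any number of steps;*
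- *RR, with any $\eta\le1/R^2$ and any number of epochs;*
- *one-pass SGD, with any stepsizes at most $1/R^2$.*

## 5 Overview of the Proof Technique

We fix the schedule and regard the whole trajectory as the solution of one linear system. We expand this solution around the dynamics of the walks. Each order of the expansion gains a factor of about $\sqrt\nu$. After logarithmically many orders, the remainder is so small that nonexpansiveness of SGD suffices to control it.

### 5.1 The Walks as Response Functions

Define the errors and residuals
$$f_j(t)=\sqrt{\lambda_j}\,(w^*-w_t)_j,\qquad r_i(t)=y_i-x_i^\top w_t,$$
viewed as vectors indexed by $t=0,\dots,T$. Then $\|w_T-w^*\|_H=\|f(T)\|$. With $(J_iv)(t)=\sum_{s<t}\eta_{s,i}v(s)$, the SGD recursion becomes
$$f_j=\theta_j\mathbf 1-\lambda_j\sum_iz_{ij}J_ir_i,\qquad r_i=\epsilon_i\mathbf 1+\sum_jz_{ij}f_j. \tag{1}$$
Each $J_i$ is strictly lower triangular, so we may define the deterministic objects
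$$B_i=(I+\tau J_i)^{-1},\qquad G_j=\Big(I+\lambda_j\sum_iJ_iB_i\Big)^{-1},\qquad b_j=G_j\mathbf 1,$$
$$A_{ji}=\lambda_jG_jJ_i,\qquad \Delta_i=\tau J_i-\sum_jA_{ji}.$$

**Lemma 5.1.** *We have*
$$b_j(t)=U_{j,t}(0,0),\qquad (B_ib_j)(t)=U_{j,t}(0,0)-U_{j,t}(i,0),\qquad (B_i\mathbf 1)(t)=\prod_{s<t}(1-\tau\eta_{s,i}).$$
*Moreover, $A_{ji}(t,s)$ is the probability that walk $j$, started at the hub and performing steps $t-1,\dots,0$, jumps from $0$ to $i$ at step $s$.*

Let $N_j(i)=\sum_sA_{ji}(T,s)$ be the expected number of jumps to leaf $i$. Decomposing according to the last jump gives $p_j(i)=(A_{ji}B_i\mathbf 1)(T)$. Also $c_{jl}(i)=(A_{ji}B_ib_l)(T)$. Since $1-u\ge4^{-u}$ on $[0,1/2]$,
$$4^{-M}N_j(i)\le p_j(i)\le N_j(i),\qquad |c_{jl}(i)|\le N_j(i). \tag{2}$$

**Lemma 5.2.** *Under Assumptions 3.2A and B, for all $i,j,t$,*
$$\|B_i\|_\infty\le2,\qquad \sum_{i',s}A_{ji'}(t,s)\le C\kappa\varphi_j,\qquad \|A_{ji}\|_\infty\le C\kappa\alpha_j,\qquad \|\Delta_i\|_\infty\le C\kappa\nu .$$
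*In addition, $\sum_j\alpha_j^2\le\nu^2$.*

### 5.2 Expanding around the Walks

Set $f_j^{(0)}=\theta_jb_j$ and $r_i^{(-1)}=0$. For $k\ge0$, define
$$\begin{aligned}
r_i^{(k)}&=B_i\Big(\mathbf 1\{k=0\}\,\epsilon_i\mathbf 1+\sum_jz_{ij}f_j^{(k)}+\tau J_ir_i^{(k-1)}\Big),\\
f_j^{(k+1)}&=\sum_iA_{ji}\Big(B_if_j^{(k)}-z_{ij}r_i^{(k)}\Big).
\end{aligned}\tag{3}$$
The main estimate is the following.

**Lemma 5.3.** *Under Assumptions 3.1 and 3.2, for all $k\ge1$, $i$ and $t$,*
$$\max\big\{\mathbb E\,r_i^{(k)}(t)^2,\ \mathbb E\|f^{(k)}(t)\|^2\big\}\le\Theta^2\,(Ck^4\kappa^2\nu)^k .$$

These moments are sums over paths that alternate between examples and features. The terms $\tau J_ir_i^{(k-1)}$ and $B_if_j^{(k)}$ in (3) cancel the paths that visit a feature or an example only once, up to the small matrices $\Delta_i$. The remaining paths must often revisit an earlier example, and each such revisit contributes a factor $\nu$. Appendix A proves the three lemmas.

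### 5.3 The Risk Formula: Proof of Theorem 4.1

Let $L=\lceil2\log_2(nSR^2)\rceil$. By Assumption 3.2C, we have $CL^4\kappa^2\nu\le1/4$ for the constant of Lemma 5.3. Put $\hat f=\sum_{k\le L}f^{(k)}$ and $\hat r=\sum_{k\le L}r^{(k)}$.

**The remainder.** Multiply the equations in (3) by $B_i^{-1}$ and $G_j^{-1}$ respectively, and sum over $k$. With $\zeta_i=(I+\tau J_i)r_i^{(L)}$, this gives
$$\hat r_i-r_i^{(L)}=\epsilon_i\mathbf 1+\sum_jz_{ij}\hat f_j-\zeta_i,$$
$$\hat f_j=\theta_j\mathbf 1-\lambda_j\sum_iJ_i\Big(z_{ij}\big(\hat r_i-r_i^{(L)}\big)+B_if_j^{(L)}\Big).$$
Comparing with (1), the vector $\delta(t)=H^{-1/2}(\hat f-f)(t)$ satisfies $\delta(0)=0$ and
$$\delta(t+1)=\Big(I-\sum_i\eta_{t,i}x_ix_i^\top\Big)\delta(t)+\sum_i\eta_{t,i}\Big(x_i\zeta_i(t)-H^{1/2}(B_if^{(L)})(t)\Big).$$
On $\Omega$ the first matrix is a contraction. Lemmas 5.2 and 5.3 give
$$\|\zeta_i(t)\|_{L^2}\le(1+M)\Theta2^{-L},\qquad \|(B_if^{(L)})(t)\|_{L^2}\le2\Theta2^{-L}.$$
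Since $\lambda_1\le R^2$ and $\max\{1,M\}\le SR^2$, we obtain
$$\|(\hat f-f)(T)\mathbf 1_\Omega\|_{L^2}\le SR^2(3+M)\Theta2^{-L}\le4\Theta/n^2 .$$

**The higher orders.** Lemma 5.3 gives
$$\sum_{k=2}^L\|f^{(k)}(T)\|_{L^2}\le\Theta\sum_{k\ge2}Ck^4\kappa^2\nu\,2^{-(k-2)}\lesssim\kappa^2\nu\Theta .$$

**The first two orders.** We have $f_j^{(0)}(T)=\theta_jp_j(0)$ and $f_j^{(1)}(T)=-\sum_i\xi_{ji}$, where
$$\xi_{ji}=p_j(i)z_{ij}\epsilon_i+\sum_lc_{jl}(i)\theta_l\big(z_{ij}z_{il}-\mathbf 1\{j=l\}\big).$$
For fixed $j$, all the summands, over all $i$, are centered and pairwise uncorrelated. Hence
$$\mathbb E\|f^{(0)}(T)+f^{(1)}(T)\|^2=F.$$

It remains to account for $\Omega^c$. Integrating out the noise and then using Cauchy–Schwarz and (2),
$$\|\xi_{ji}\mathbf 1_{\Omega^c}\|_{L^2}\lesssim N_j(i)\,\Theta\,\mathbb P(\Omega^c)^{1/4}\lesssim\kappa\alpha_j\Theta/n .$$
Thus $\|f^{(1)}(T)\mathbf 1_{\Omega^c}\|_{L^2}\lesssim\kappa\nu\Theta$, while $\|f^{(0)}(T)\mathbf 1_{\Omega^c}\|_{L^2}\le\Theta/n^2$. The triangle inequality and $\nu\ge1/n$ prove the first bound of the theorem. The bound on $W$ follows from (2).

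Finally, suppose that $\tau$ is replaced by $0$ in the walks, in $B_i$, in $\Delta_i$ and in (3). The only estimate that changes is $\|\Delta_i\|_\infty\le C\kappa\nu+M$, as shown in Appendix A.2. The proof then applies with $\nu+M$ in place of $\nu$. ∎

## 6 Conclusion and Discussion

The effect of data order on the risk of SGD in least squares is described by a family of explicit Markov chains. In the range studied here, reshuffling can have an unbounded advantage over sampling with replacement for one epoch, and has at most a constant advantage afterwards. A sharded order retains the advantage of the first epoch over many passes.

Two regimes remain open.

**Large variance and complete memorization.** Assumption 3.2C excludes runs with $\nu$ of constant order. Theorem 4.1 permits $M$ to grow, but the relative-error statements assume that $M$ is bounded. We therefore do not characterize the limit $T\to\infty$ at a fixed sample size.

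**Decaying stepsizes.** Theorem 4.1 covers these schedules, but its error is governed by the largest stepsize. The formula is asymptotically exact when $\kappa^4\nu^2\Theta^2=o(F)$. An error bound in terms of the final variance would extend exactness to larger initial stepsizes.

## Appendix A. Estimates for the Expansion

### A.1 Proof of Lemma 5.1

For any vector $u$, write $B_iu=u-q_i$. Then $q_i=\tau J_i(u-q_i)$, which means
$$q_i(0)=0,\qquad q_i(t+1)=(1-\tau\eta_{t,i})q_i(t)+\tau\eta_{t,i}u(t). \tag{4}$$
Taking $u=\mathbf 1$ gives the formula for $B_i\mathbf 1$.

If $u=G_jv$, then $u(0)=v(0)$ and
$$u(t+1)=(1-\lambda_j\eta_t)u(t)+\lambda_j\sum_i\eta_{t,i}q_i(t)+v(t+1)-v(t).$$
So at step $t$ the column vector $(u,q_1,\dots,q_n)$ is multiplied by $Q_{j,t}$, and the increment of $v$ is then added at the hub.

Taking $v=\mathbf 1$ gives the formulas for $b_j$ and $B_ib_j$. Column $s$ of $\lambda_jJ_i$ is $v(t)=\lambda_j\eta_{s,i}\mathbf 1\{t>s\}$, and this choice gives
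$$A_{ji}(t,s)=\mathbf 1\{s<t\}\,\lambda_j\eta_{s,i}\,(Q_{j,t-1}\cdots Q_{j,s+1})(0,0). \tag{5}$$
This is the stated probability. ∎

### A.2 Proof of Lemma 5.2

Equation (4) gives $|q_i(t)|\le\max_s|u(s)|$, so $\|B_i\|_\infty\le2$.

**One stay at the hub.** Consider a stay that begins just before step $u-1$ is performed. Put $\omega_s=\prod_{s<v<u}(1-\lambda_j\eta_v)$. The stay ends in a jump to $i$ with probability $\sum_{s<u}\lambda_j\eta_{s,i}\omega_s$. The sum of these probabilities over $i$ is
$$1-\prod_{v<u}(1-\lambda_j\eta_v)\le\varphi_j .$$
The sequence $(\omega_s)_{s<u}$ is nondecreasing and ends at $1$, so it is a convex combination of indicators of intervals. Balance therefore gives
$$\sum_{s<u}\lambda_j\eta_{s,i}\omega_s\le\ell\Big(\gamma\lambda_j+\frac1n\sum_{s<u}\lambda_j\eta_s\omega_s\Big)\le\ell\alpha_j .$$

**The number of stays.** If $\tau=0$, there is only one stay. Otherwise, divide the steps into consecutive windows, closing a window as soon as its total stepsize reaches $n/(\ell\tau)$. There are at most $1+\ell M$ windows.

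Apply balance to a window with its last step removed. That step contributes at most $1/2$, so over the whole window
$$\tau\sum_t\eta_{t,i}\le\ell\gamma\tau+1+\tfrac12\le\tfrac52 .$$
A walk at a leaf thus remains there for the rest of the window with probability at least $4^{-5/2}=1/32$. The expected number of returns in one window is then at most $32$, and the expected number of stays is at most $C(1+\ell M)$. Both bounds on $A_{ji}$ follow from the Markov property.

**The bound on $\Delta_i$.** If $S\lambda_j\ge1$, then $\|A_{ji}\|_\infty\le C\kappa\alpha_j=C\kappa\alpha_j\varphi_j$.

If $S\lambda_j<1$, the last factor in (5) lies in $[1-\varphi_j,1]$. Hence
$$\|\lambda_jJ_i-A_{ji}\|_\infty\le\lambda_j\varphi_j\sum_s\eta_{s,i}\le\ell\lambda_j\varphi_j(\gamma+S/n)=\ell\alpha_j\varphi_j .$$
Summing over $j$ gives $\|\Delta_i\|_\infty\le C\kappa\nu$. In the version with $\tau$ replaced by $0$, the indices with $S\lambda_j<1$ instead contribute at most $M$, by (5).

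**The last claim.** Since $\varphi_1=1$,
$$\alpha_j/\varphi_j=\gamma\max\{\lambda_j,1/S\}+1/n\le\alpha_1\le\nu .$$
Therefore $\sum_j\alpha_j^2\le\nu\sum_j\alpha_j\varphi_j=\nu^2$. ∎

### A.3 Proof of Lemma 5.3

Add an independent example $n+1$ whose stepsizes are all zero. For $k\ge1$ we have $r_{n+1}^{(k)}=\sum_jz_{n+1,j}f_j^{(k)}$, and so
$$\mathbb E\,r_{n+1}^{(k)}(t)^2=\mathbb E\|f^{(k)}(t)\|^2 .$$
It suffices to bound $\mathbb E\,r_i^{(k)}(t)^2$ for a fixed $i\le n+1$. We treat the noise as feature $0$ by setting $z_{i0}=\epsilon_i/\sigma$, $\theta_0=\sigma$ and $b_0=\mathbf 1$.

**Step 1: paths.** A *shape* consists of nonnegative integers $h,q_0,\dots,q_h$ with $h+\sum_aq_a=k$. There are $2^k$ shapes. A path of a given shape is a sequence
$$i_0=i,\ j_1,\ i_1,\ \dots,\ j_h,\ i_h,\ j_{h+1},$$
where the $i_a$ are examples, $j_1,\dots,j_h\in[d]$, and $j_{h+1}\in\{0\}\cup[d]$.

We call the positions in this sequence *slots*, and the last slot the *terminal*. Each pair of consecutive slots is an *edge*. There are $2h+1$ edges, each labeled by an (example, feature) pair and carrying the corresponding variable $z$.

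With $B_{i,q}=B_i(\Delta_iB_i)^q$, the weight of the path is
$$(-1)^h\,\theta_{j_{h+1}}\big(B_{i_0,q_0}A_{j_1i_1}B_{i_1,q_1}\cdots A_{j_hi_h}B_{i_h,q_h}\,b_{j_{h+1}}\big)(t).$$

For $1\le a\le h$, the two edges at slot $j_a$ form a *short pair*. The two edges at slot $i_a$ also form a short pair if $q_a=0$. A *marking* is a set of disjoint short pairs.

We claim that $r_i^{(k)}(t)$ is the sum, over shapes, paths and markings, of
$$\text{weight}\ \times\prod_{\text{marked pairs}}\big(-\mathbf 1\{\text{the two labels agree}\}\big)\ \times\prod_{\text{unmarked edges }e}z_e. \tag{6}$$
To see this, substitute $\tau J_i=\Delta_i+\sum_jA_{ji}$ in (3) and unroll the recursion. The terms involving $z$, $\epsilon$ and $\Delta$ generate the unmarked parts of a path. A use of $\sum_jA_{ji}r_i^{(k-1)}$ corresponds to a marked pair at a feature slot. A use of $\sum_iA_{ji}B_if_j^{(k)}$ corresponds to a marked pair at an example slot. In both cases the minus sign in (6) cancels the sign attached to $A_{ji}$ in the weight.

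**Step 2: cancellation.** Squaring the sum gives pairs of paths, of lengths $h$ and $h'$. Apply the moment–cumulant formula to their unmarked edges. It expresses the expectation as a sum over partitions of these edges into blocks. A block of size $s$ contributes zero unless all its labels agree, in which case it contributes the $s$th cumulant of the corresponding variable. Different blocks may have the same label.

Singletons contribute $0$, and pairs with equal labels contribute $1$. Noise variables occur only on the two terminal edges, so only their first two cumulants are used.

Now regard each marked pair as one more block. Fix the resulting partition of all the edges. Each block that is a short pair may be marked or unmarked, and these two choices give opposite contributions. Consequently, *only partitions in which no block is a singleton or a short pair remain.*

The $s$th cumulant of a sub-Gaussian variable is at most $C^ss!$ in absolute value. This follows from Cauchy's estimate for the logarithm of its moment generating function near zero. There are $N\le4k+2$ edges, and
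$$\sum_{\text{partitions}}\ \prod_{\text{blocks}}|\text{block}|!\le2^NN!,$$
because every partition into ordered lists arises by cutting a permutation into segments. Shapes, partitions and cumulants therefore contribute a total factor of at most $(Ck^4)^k$.

It remains to show that, for two fixed shapes and one remaining partition,
$$\sum_{\text{compatible paths}}|\text{weight}|\,|\text{weight}'|\le\Theta^2(C\kappa^2\nu)^k. \tag{7}$$

**Step 3: summing over examples and times.** Identify two example slots if they lie on edges of a common block, and identify the two root slots $i_0,i_0'$. Take the equivalence relation that this generates. Define classes of feature slots in the same way. A pair of paths is compatible with the partition exactly when its indices are constant on each class.

Order the slots along the first path and then along the second. Call each factor $A_{j_ai_a}$ a *move*. The move is *free* if $i_a$ is the first slot in its class, and *forced* otherwise. Let $g$ be the number of forced moves, and let $q$ be the total number of factors $\Delta$ in the two paths.

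Fix the feature indices, take entrywise absolute values, and write the matrix products as sums over times. Sum out the variables from the end of the second path back to the start of the first, using Lemma 5.2:

- A free move is summed over its example and its time, and contributes at most $C\kappa\varphi_{j_a}$.
- A forced move is summed over its time only, and contributes at most $C\kappa\alpha_{j_a}$.
- Each $\Delta$ contributes at most $C\kappa\nu$, each $B$ at most $2$, and each $b$ at most $1$.

Every bound is uniform in the variables not yet summed, so this order of summation is valid. The result is at most
$$(C\kappa)^{2k}\,\nu^q\prod_{\text{terminals}}|\theta_j|\ \prod_{\text{free moves}}\varphi_j\ \prod_{\text{forced moves}}\alpha_j, \tag{8}$$
where each factor is evaluated at the feature of its slot.

**Step 4: summing over features.** Consider a feature class that contains the slots of $s\ge1$ moves, and suppose that all these moves are free. Their $s$ arrival slots $i_a$, together with the departure slot $i_{a-1}$ of the earliest move, then lie in distinct example classes. The corresponding $s+1$ edges lie in distinct blocks, each of size at least two.

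The class therefore has at least $2s+2$ edges. Its number of edges is $2s$ plus its number of terminals, so it must contain both terminals.

We can now sum (8) over the index of a class with $g'$ forced moves. We use $\varphi_j\le1$ and $\alpha_j\le\nu$ throughout.

- *Two terminals.* The sum is at most $\nu^{g'}\sum_{j\ge0}\theta_j^2=\Theta^2\nu^{g'}$.
- *One terminal.* The class contains a move, since there are no singleton blocks. Hence $g'\ge1$, and the sum is at most $\nu^{g'-1}\sum_j|\theta_j|\alpha_j\le\Theta\nu^{g'}$.
- *No terminal.* Again $g'\ge1$. The class has at least two moves, since otherwise its two edges would form a short pair that is a block. If some move is free, use $\sum_j\alpha_j\varphi_j=\nu$. Otherwise use $\sum_j\alpha_j^2\le\nu^2$. In both cases the sum is at most $\nu^{g'}$.

The left side of (7) is therefore at most $\Theta^2(C\kappa)^{2k}\nu^{g+q}$.

**Step 5: counting forced moves.** The free moves correspond bijectively to the example classes other than the root class. Such a class contains a forced move if it has at least two slots. If it has only one slot $i_a$, the two edges at that slot form a block. This block is not a short pair, so $q_a\ge1$.

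There are thus at most $g+q$ free moves, and
$$2k=h+h'+q\le2(g+q).$$
Since $\nu\le1$, this proves (7) and the lemma. ∎

## Appendix B. Risk of the Standard Orders

### B.1 Proof of Corollary 4.2

Walk $j$ leaves the hub with probability at least $1-e^{-S\lambda_j}\gtrsim\varphi_j$. By (2) and Cauchy–Schwarz, every schedule satisfies
$$V\gtrsim16^{-M}D/n. \tag{9}$$
This gives $V\gtrsim\nu$ when $\gamma=0$.

For a single-example schedule with constant stepsize, keep only the first jump of the walk. This gives
$$\sum_ip_j(i)^2\ge16^{-M}\sum_{s<T}(\eta\lambda_j)^2(1-\eta\lambda_j)^{2s}\gtrsim16^{-M}\eta\lambda_j\varphi_j .$$
Together with (9), we again obtain $V\gtrsim\nu$. Thus $F\gtrsim\Theta^2\nu$, and the remaining claims follow from Theorem 4.1. ∎

### B.2 Proof of Theorem 4.3

For GD, read $\alpha_j$ and $\nu$ with $\gamma=0$ throughout this proof.

**Reduction to the formula.** For RR and GD we have $M\le1$ and $\kappa\lesssim1$.

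For WR, Bernstein's inequality and a union bound show that, with probability at least $1-T^{-5}$, each example occurs at most $2|I|/n+C\log T$ times in each interval $I$. On this event we may take $\ell=C\log T$, and then $\ell\eta\tau\le1$, $M\le3$ and $\kappa\lesssim\log^2T$.

The exceptional orders are negligible. Indeed, on $\Omega$ every order satisfies $\|w_T\|_H\le\sum_t|y_{i_t}|$. These orders therefore contribute $O(\Theta^2T^{-3})$ to the risk, and at most $\Theta^2T^{-5}$ to $\mathbb E\,\mathrm{Bias}$.

Since $nSR^2\le T^2$, Corollary 4.2 applies conditionally on any other order. Together with (2), it gives $\mathrm{Risk}\asymp F$ and
$$\mathrm{Bias}+\sigma^2\nu\lesssim F\lesssim\mathrm{Bias}+\sigma^2\sum_{j,i}N_j(i)^2 .$$
We will prove the following bounds, in which expectations are over the order:
$$\mathbb E\sum_iN_j(i)^2\lesssim\alpha_j\varphi_j,\qquad \operatorname{Var}\big(p_j(0)\big)\lesssim\alpha_j\varphi_j. \tag{10}$$
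They imply
$$\mathrm{Risk}\asymp\sum_j\theta_j^2\big(\mathbb E\,p_j(0)\big)^2+\sigma^2\nu. \tag{11}$$
From now on, fix $j$ and omit it from the notation.

**Proof of (10) for RR and GD.** The first bound follows from Lemma 5.2. For GD the variance is zero.

For RR, generate the permutations by sorting independent uniform time stamps, and group these stamps by example. Deleting all uses of example $i$ changes $p(0)$ by at most $N(i)$, because the two walks can be coupled until the first jump to $i$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th independent input. It gives $\operatorname{Var}(p(0))\le\mathbb E\sum_iN(i)^2$.

**Proof of (10) for WR.** Given the order, let $\pi_s$ be the law of the walk just before step $s$ is performed. It depends only on $i_{s+1},\dots,i_{T-1}$. We have
$$N(i)=\sum_s\eta\lambda\,\pi_s(0)\mathbf 1\{i_s=i\}.$$
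Put $\bar N=\sum_iN(i)$, so that $\bar N\le S\lambda$.

The variable $\bar N$ is the conditional expectation of the number of departures from the hub. This number exceeds the number of returns by at most one. Under the joint law of the order and the walk, the number of returns is dominated by a $\mathrm{Binomial}(T,\eta\tau/n)$ variable, whose mean is at most one. Hence $\mathbb E\bar N^2\lesssim\varphi^2$.

Each $N(i)-\bar N/n$ is a sum of martingale differences in reverse time. Therefore
$$\mathbb E\sum_iN(i)^2\le\frac{\mathbb E\bar N^2}{n}+\mathbb E\sum_s\big(\eta\lambda\pi_s(0)\big)^2\lesssim\frac{\varphi^2}{n}+\eta\lambda\varphi .$$

Deleting step $s$ changes $p(0)$ by at most $\eta\lambda\pi_s(0)+\eta\tau\pi_s(i_s)$, the probability of moving at that step. Since $\pi_s(i)\le N(i)$ and $i_s$ is independent of $\pi_s$, Efron–Stein gives
$$\operatorname{Var}(p(0))\le2\eta\lambda\,\mathbb E\bar N+2(\eta\tau)^2K\,\mathbb E\sum_iN(i)^2\lesssim\alpha\varphi .$$

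**The mean of $p(0)$.** After averaging over the order, the indicator of being at the hub is a two-state Markov chain, observed once per *round*.

For WR and GD, a round is one step. The probability of leaving the hub is $a=\eta\lambda$, and the probability of returning is $a'=\eta\tau/n$.

For RR, a round is one epoch. A walk that jumps to a leaf cannot return within the same epoch. A walk that starts the epoch at a leaf meets its example at a uniformly distributed position. Hence
$$a=1-(1-\eta\lambda)^n,\qquad a'=\frac{\eta\tau}{n}\sum_{s<n}(1-\eta\lambda)^s=\frac{a\tau}{n\lambda}.$$

In all cases $a'\le1/2$, and the stationary probability of the hub is $\mu=\tau/(\tau+n\lambda)$. After $k$ rounds, with $\rho=1-a-a'$,
$$\mathbb E\,p(0)=\mu+(1-\mu)\rho^k .$$
The probability of never leaving the hub gives the lower bound $\mathbb E\,p(0)\ge(1-a)^k=(1-\eta\lambda)^T$.

If $\rho\ge0$, then $\mu\le\mathbb E\,p(0)\le\mu+(1-\eta\lambda)^T$. If $\rho<0$, then $|\rho|\le a'$ and $(1-\mu)a'=\mu a\le\mu$. In that case $|\mathbb E\,p(0)-\mu|\le\mu/2$ whenever $k\ge2$. Thus, for $k\ge2$,
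$$\mathbb E\,p(0)\asymp(1-\eta\lambda)^T+\frac{\tau}{\tau+n\lambda}.$$
The only remaining case is RR with $K=1$, where $p(0)=(1-\eta\lambda)^T$. Substituting into (11) completes the proof. ∎

### B.3 Proof of Theorem 4.4

For GD, again read $\alpha_j$ and $\nu$ with $\gamma=0$. We use Theorem 4.1 with $\tau$ replaced by $0$.

Outside the exceptional WR orders of Appendix B.2, we have $\ell\lesssim\log T$, $\eta\tau=O(D/n)$, $M=O(\ell D/n)$ and $\kappa=O(\ell)$. The hypotheses of the theorem hold, and its error is $O(\ell^3\nu\Theta)=o(\sigma\sqrt\nu)$. As in Appendix B.1, $F\gtrsim\sigma^2\nu$.

The exceptional orders remain negligible, since $F\lesssim\Theta^2D$ for every order. Thus $\mathrm{Risk}=(1+o(1))\,\mathbb EF$.

The walks now have no returns, so $\mathrm{Bias}=\mathcal B_{\rm opt}$. Fix $j$, and put $q=1-\eta\lambda_j$ and $u_s=\eta\lambda_jq^{T-1-s}$. Then $p_j(i)=\sum_su_s\eta_{s,i}/\eta$.

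**The term $W$.** Fix $\varepsilon\in(0,1)$, and let $p_j'(i)$ be the part of this sum with $s<\varepsilon T$. Then
$$|c_{jl}(i)|\le p_j'(i)+p_l(0)^\varepsilon p_j(i).$$
For each step $s$, we have $\mathbb E\sum_i(\eta_{s,i}/\eta)\,p_j(i)\lesssim\alpha_j$. This follows from Lemma 5.2 for RR, SS and GD, and from independence of the indices for WR.

Since $u_s$ increases with $s$ and $\sum_su_s\le\varphi_j$, it follows that
$$\mathbb E\sum_ip_j(i)^2\lesssim\alpha_j\varphi_j,\qquad \mathbb E\sum_ip_j'(i)^2\lesssim(\varepsilon+1/T)\,\alpha_j\varphi_j .$$
Using $v^\varepsilon\le\varepsilon+\varepsilon^{-1/\varepsilon}v$ for $v\in[0,1]$, we obtain
$$\mathbb EW\lesssim(\varepsilon+1/T)\sigma^2\nu+\varepsilon^{-1/\varepsilon}\nu\,\mathcal B_{\rm opt}.$$
Since $\nu\to0$ and $\varepsilon$ is arbitrary, $\mathbb EW=o(\mathcal B_{\rm opt}+\sigma^2\nu)$.

**The term $V$.** Define
$$v_0=\frac{(1-q^T)^2}{n},\qquad v_1=\sum_su_s^2=\frac{1-q}{1+q}\,(1-q^{2T}).$$
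For GD, $\sum_ip_j(i)^2=v_0$. For the other three schedules,
$$\mathbb E\sum_ip_j(i)^2=\sum_{s,s'}u_su_{s'}\,\mathbb P(i_s=i_{s'}).$$
For $s\ne s'$, this probability is $1/n$ under WR. Under RR it is $0$ within an epoch and $1/n$ across epochs. Under SS it is $\mathbf 1\{s\equiv s'\bmod n\}$. Summing the geometric series gives
$$\begin{aligned}
\text{WR:}&\quad v_0+(1-1/n)\,v_1,\\
\text{RR:}&\quad v_0+v_1-\frac{1-q^n}{1+q^n}\cdot\frac{1-q^{2T}}{n},\\
\text{SS:}&\quad nv_0\cdot\frac{1-q}{1+q}\cdot\frac{1+q^n}{1-q^n}.
\end{aligned}$$
The hypotheses imply $\eta\lambda_1\to0$, so $-\log q=(1+o(1))\eta\lambda_j$ uniformly in $j$. With $u=n\eta\lambda_j/2$, the following replacements each have relative error $o(1)$:
$$n\,\frac{1-q}{1+q}\approx u,\qquad \frac{1-q^n}{1+q^n}\approx\tanh u,\qquad \frac{1+q^T}{1-q^T}\approx\coth(Ku),\qquad 1-q^T\approx1-e^{-S\lambda_j}.$$
The subtraction in the RR line is harmless, because the subtracted term is at most $v_0$ and the total is at least $v_0$. This proves the table.

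Finally, the ordering follows from $u\ge\tanh u$, $1\le\coth(Ku)\le\coth u$, and
$$\psi_{\rm SS}=u\coth u\le1+u,\qquad \psi_{\rm WR}-\psi_{\rm RR}=\tanh u\,\coth(Ku)\le1 .$$
∎

## Appendix C. Risk of the Sharded Order

### C.1 Proof of Theorem 4.5

**(a)** The hypotheses force $n$ to be large, so $n_a:=|I_a|\ge n/(4m)$. The schedule is $(4m,0)$-balanced, with $M=\tau S/n\le1$, $\nu=D/n$ and $\kappa\lesssim\log^2n$. Theorem 4.1 therefore gives
$$\mathrm{Risk}\lesssim\mathrm{Bias}+\Theta^2(V+D/n).$$

Fix $j$ and put $u_a=\lambda_jSn_a/n$. Let $\beta_a$ be the probability that a walk which enters the phase of shard $a$ at the hub also ends that phase at the hub.

Within this phase the walk is a two-state chain, with transition probabilities $\eta_t\lambda_j$ and $\eta_t\tau/n_a$. Their sums over the phase are $u_a$ and $M$. Using $(1-e^{-v})/v\ge1/(1+v)$,
$$u_a\ge1-\beta_a\ge\frac{u_a}{u_a+M}\big(1-e^{-u_a-M}\big)\ge\frac{u_a}{2+u_a}.$$
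Thus $\beta_a\le(1+u_a/2)^{-1}$.

A walk that ends a phase at a leaf never moves again. Since $1+v\ge2^{\min\{v,1\}}$ for $v\ge0$,
$$p_j(0)=\prod_a\beta_a\le\Big(1+\frac{S\lambda_j}{8m}\Big)^{-m}\le2^{-S\lambda_j/8}+\frac1n .$$

The walk runs backwards in time, so it meets $I_0$ first. For $i\in I_0$,
$$p_j(i)=\frac{1-\beta_0}{n_0}\le\frac{2\varphi_j}{n}.$$
For $i\in I_a$ with $a\ge1$,
$$p_j(i)\le\frac{\beta_0u_a}{n_a}\le\frac{S\lambda_j}{n(1+S\lambda_j/4)}\le\frac{4\varphi_j}{n}.$$
Hence $V\le16D/n$, which proves (a).

**(b)** Multiplying the budget by $16$ does not increase $\tau$, and multiplies $D$ by at most $256$. Also $16\tau S/n\le16M\le1$. Part (a) therefore applies and gives
$$\mathrm{Risk}_{\rm shard}(16S)\lesssim\|4^{-SH}w^*\|_H^2+\sigma^2D/n .$$
The competing schedule satisfies $p_j(0)\ge\prod_t(1-\eta_t\lambda_j)\ge4^{-S\lambda_j}$. By (9), the right side above is at most a constant times its value of $F$. Theorem 4.1 and Corollary 4.2 now give the two claims.

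**Single-example steps.** For fixed data, cyclic SGD on the successive shards converges, as $K\to\infty$, to gradient flow on the successive shards. Sharded GD has the same limit as its stepsizes tend to zero.

On $\Omega$, both iterates are bounded in norm by $SR\max_i|y_i|$, which is square integrable. Their risks therefore have the same limit. The bounds above are uniform in the stepsizes, so they hold for all large $K$ after doubling the constants. ∎

### C.2 Proof of Proposition 4.6

Take $\lambda_1=1$, $\lambda_2=n^{-2}$, and $n^3$ further eigenvalues equal to $n^{-4-\varepsilon}$. Let $w^*=ne_2$.

**Upper bound.** Choose $S=8n^2\log_2n$. For large $n$ we have $\tau=n^{-1-\varepsilon}$, $\tau S\le n$ and $D\le3$. Theorem 4.5(a) gives risk $O(1/n)$.

**Lower bounds.** Let $X$ be the design matrix, $X_2$ its second column, and $\Gamma=XX^\top-X_2X_2^\top$. By standard bounds on Gaussian norms and smallest singular values, with probability at least $1/2$ the event $\Omega$ holds together with
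$$\|X_2\|^2\le2/n,\qquad \Gamma\succeq\tfrac12n^{-1-\varepsilon}I .$$
Work on this event. By the Sherman–Morrison formula, the projection $P$ onto $\ker X$ satisfies
$$e_2^\top Pe_2=\frac{1}{1+X_2^\top\Gamma^{-1}X_2}\ge\frac1{1+4n^\varepsilon}.$$

For each method, $\mathbb E[w^*-w_T\mid X]=Uw^*$ for a matrix $U$ depending on $X$. By Jensen's inequality, the conditional risk is at least $(e_2^\top Ue_2)^2$.

*GD and WR.* Here $U=(I-\eta X^\top X/n)^T\succeq P$, which gives the claim.

*One pass.* Let $U$ be the product of the matrices $I-\eta_tx_{i_t}x_{i_t}^\top$ over one pass, in any order. Then $(I-U)e_2$ is the last iterate of the recursion
$$v\mapsto v+\eta_t\,r\,x_{i_t},\qquad r=x_{i_t,2}-x_{i_t}^\top v,$$
started at zero. Since $\eta_t\|x_{i_t}\|^2\le1$, one update increases $\|v\|^2$ by at most
$$\eta_t\big(2x_{i_t,2}\,r-r^2\big)\le\eta_tx_{i_t,2}^2 .$$
As $\eta_t\le1/2$, this yields
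$$\|(I-U)e_2\|^2\le1/n. \tag{12}$$
For one-pass SGD we conclude that $e_2^\top Ue_2\ge1-n^{-1/2}$.

*RR.* Here $U=\bar U^K$, where $\bar U$ is the average of the one-pass product over all permutations. This matrix is a contraction and fixes $\ker X$ pointwise. It is symmetric, because reversing a permutation transposes the product.

By convexity, (12) also holds for $\bar U$. The projection of $e_2$ onto the negative eigenspaces of $\bar U$ therefore has squared norm at most $1/n$. For every $K$,
$$e_2^\top\bar U^Ke_2\ge\frac1{1+4n^\varepsilon}-\frac1n\gtrsim n^{-\varepsilon}.$$
Squaring completes the proof. ∎
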